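\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{u}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{\bf Rounding moment-SOS relaxations to stopping times and controls in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment sum of squares (moment-SOS) hierarchy replaces the occupation measures of a stopped diffusion by finitely many pseudo-moments. We prove that these pseudo-moments can be rounded to an actual feedback control and stopping time, at a relaxation degree independent of the dimension. For Brownian motion on a finite horizon with a controlled drift of norm at most $\beta$, a degree polynomial in $\beta$ and $1/\eps$ reproduces within $\eps$ all polynomial state costs of fixed degree and unit mean square. Optimal stopping and stochastic control problems with expectation constraints are thus approximated, to any fixed accuracy, by semidefinite programs of size polynomial in the dimension. We deduce bounds for the exit of nonlinear diffusions from semialgebraic domains, which may be unbounded, nonsmooth and nonconvex, with a degree polylogarithmic in the number of defining inequalities. Two examples show that a power of $1/\eps$ and a power of this logarithm are needed.
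\end{abstract}

\section{Introduction}

This paper is about the degree at which the moment-SOS hierarchy for a stochastic differential equation (SDE) becomes accurate. With $n$ state variables, the relaxation of degree $r$ is a semidefinite program (SDP) of size $n^{O(r)}$. The method therefore escapes the curse of dimensionality if $r$ can be chosen {\it independently of $n$}.

The hierarchy relaxes a linear problem on occupation measures. This linear problem is known to be exact: its admissible measures come from actual controls \cite{bb96,ks98} and stopping times \cite{cs02}. Moment relaxations were applied to exit times in \cite{hrs01} and to option pricing in \cite{lpz06}. Henrion, Junca and Velasco \cite{hjv21} gave a short proof of exactness, and proved convergence of the hierarchy, for the exit location of an elliptic diffusion from a smooth bounded domain. In their Brownian example, degree $8$ gave a gap below $2\%$ in all dimensions from $2$ to $8$. They proposed to treat next the moments of the exit time, optimal stopping, and stochastic control with expectation constraints.

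For the exit location, Schlosser, Tacchi and Lazarev \cite{stl24} obtained a rate $r^{-\alpha}$ with $\alpha$ of order $1/n$. On the ball, Schlosser and Tacchi \cite{st24} obtained a superpolynomial rate, with constants that are not uniform in $n$. Both proofs approximate the value function and then apply an effective Positivstellensatz. The latter is now known with the optimal dependence on the positivity margin \cite{b26}. Its degree must however grow with $n$ in general \cite{g01}, so a different argument is needed for our question.

Two results outside this literature suggest that the dimension can be removed. Kane \cite{k11} proved that a distribution sharing a dimension-free number of moments with the Gaussian gives nearly the Gaussian mass to polynomial superlevel sets. This concerns true measures with prescribed moments, and involves no dynamics. Goldberg and Chen \cite{gc18} solved discrete-time optimal stopping to fixed accuracy in polynomial time by nested simulation. Their guarantee holds with high probability, whereas the hierarchy gives deterministic bounds.

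We consider Brownian motion with a bounded controlled drift on a finite horizon, and we prove the following:
\begin{itemize}
\item every admissible point of a relaxation of dimension-free degree is close to the moments of an actual control and stopping time; this is a finite-degree form of the exactness theorems of \cite{bb96,ks98,cs02};
\item hence optimal stopping and control problems, with any number of strictly feasible expectation constraints, are solved within $\eps$ at a degree polynomial in $1/\eps$;
\item functionals of the exit time and location for a polynomial drift obey a similar bound on any basic semialgebraic domain, up to a boundary layer term which we estimate for concave and for homogeneous constraints.
\end{itemize}
The proof uses no Positivstellensatz in several variables and no regularity of the value function. Its starting point is that the relaxation itself certifies that the stopped noise is dominated by free Brownian motion. An SOS identity then needs to hold only in Gaussian mean square. We borrow two ideas: the use of holomorphic semigroups to control low-degree approximation in $L^q$ \cite{mn14,ei20}, and the reweighting of pseudo-moments by squares \cite{bks14}.

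Sections \ref{sec:problem} and \ref{sec:linear} introduce the problem and its relaxations. Section \ref{sec:gap} states and proves the rounding theorem. Exit times are treated in Section \ref{sec:exit} and dual certificates in Section \ref{sec:dual}. Section \ref{sec:examples} contains the lower bounds, and Section \ref{sec:conclusion} lists what remains open.

\section{Stopping and control problem}\label{sec:problem}

Fix $\beta\geq0$. A {\it strategy} consists of a filtered probability space with an $n$-dimensional Brownian motion $\W$, a progressively measurable control $\U$ with $|\U_t|\leq\beta$, and a stopping time $\tau\leq1$. The state is
\[
\X_t=\W_t+\Y_t,\qquad \Y_t=\int_0^t\U_\sigma\,d\sigma .
\]
Other horizons, initial points and constant invertible diffusion matrices reduce to this case by an affine change of variables. The choice $\beta=0$ gives optimal stopping of Brownian motion.

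We write $|\cdot|$ for the Euclidean norm of vectors and tensors. The size of a scalar or vector function of $(t,x)$ is measured by
\[
\|f\|^2:=E\int_0^1|f(t,\W_t)|^2dt .
\]
For instance $x_1$, $n^{-1}\sum_i x_i^4$, $n^{-1/2}\sum_i(x_i^2-t)$ and $n^{-3/2}\sum_{i<j<k}\pm x_ix_jx_k$ have norms bounded independently of $n$. A {\it normalized cost of degree $d$} is a functional
\[
J(\U,\tau)=E\left[\int_0^\tau\big(f(t,\X_t)+h(t,\X_t)\cdot\U_t+\lambda|\U_t|^2\big)dt+g(\tau,\X_\tau)\right]
\]
where $0\leq\lambda\leq1$, and $f$, $g$ and the vector $h$ are polynomials of degree at most $d$ and norm at most $1$. Given such costs $J_0,\ldots,J_N$, the problem is to compute
\begin{equation}\label{value}
v^*:=\inf\ J_0(\U,\tau)\quad\mathrm{s.t.}\quad J_i(\U,\tau)\leq0,\quad i=1,\ldots,N.
\end{equation}
Throughout, $d\geq1$, and $C$ denotes a constant which depends only on $d$ and may change from line to line.

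\section{Linear reformulation and relaxations}\label{sec:linear}

We use variables $(t,w,y,u)$ for $(t,\W_t,\Y_t,\U_t)$, and in the relaxations $x$ stands for $w+y$. Let
\[
\cL:=\partial_t+\tfrac12\Delta_w,\qquad \cA:=\cL+u\cdot\nabla_y,\qquad P_\sigma F(t,w):=E[F(t+\sigma,w+\W_\sigma)].
\]
The symbol $\nabla$ alone denotes the gradient in $w$. For a polynomial $v(t,w,y)$, Dynkin's formula reads $E[v(\tau,\W_\tau,\Y_\tau)]=v(0)+E\int_0^\tau\cA v\,dt$. It is linear in the occupation measure and in the law at the stopping time.

Let $Q_r$ be the set of polynomials
\[
\sigma_0+t\sigma_1+(1-t)\sigma_2+(\beta^2-|y|^2)\sigma_3+(\beta^2-|u|^2)\sigma_4
\]
where the $\sigma_i$ are SOS and each term has degree at most $r$. We write $f\preceq g$ if $g-f\in Q_r$. Consider linear functionals $\ell_\mu$ and $\ell_\nu$ on the polynomials of degree at most $r$ in $(t,w,y,u)$ and in $(t,w,y)$ respectively. The pair is {\it admissible at degree $r$} if both are nonnegative on $Q_r$ (with $u$ omitted for $\ell_\nu$) and
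\begin{equation}\label{kolmo}
\ell_\nu(v)=v(0)+\ell_\mu(\cA v)\quad\text{whenever }\deg v\leq r .
\end{equation}
Put $\ell(J):=\ell_\mu(f+h\cdot u+\lambda|u|^2)+\ell_\nu(g)$. The relaxation of \eqref{value} is the SDP
\[
v_r:=\inf\ \ell(J_0)\quad\mathrm{s.t.}\quad(\ell_\mu,\ell_\nu)\text{ admissible at degree }r,\quad \ell(J_i)\leq0,\quad i=1,\ldots,N.
\]
Each strategy gives an admissible pair, so $v_r\leq v^*$. This is the usual time-dependent hierarchy, applied to the process $(\W,\Y)$. No bound is imposed on $w$.

\section{Small relaxation gap}\label{sec:gap}

\begin{theorem}\label{round}
Let $n\geq1$, $m\geq0$, $0<\eps\leq1/2$ and
\begin{equation}\label{degree}
r\geq\left(\frac{2+\beta+\log(m+1)}{\eps}\right)^{C}.
\end{equation}
For every pair $(\ell_\mu,\ell_\nu)$ admissible at degree $r$ there is a strategy such that
\begin{enumerate}
\item[(a)] $J(\U,\tau)\leq\ell(J)+\eps$ for all normalized costs $J$ of degree $d$.
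\end{enumerate}
Moreover, let $p_1,\ldots,p_m$ be polynomials in $(t,x)$ of degree at most $d$, with $\|p_j\|\leq1$ and $p_j(0,0)\geq0$, and let $p_0:=1-t$. The same strategy satisfies:
\begin{enumerate}
\item[(b)] if $\ell_\mu(p_je^2)\geq0$ whenever $\deg(p_je^2)\leq r$, then with probability at least $1-\eps$ we have $p_j(t,\X_t)>-\eps$ for all $j$ and all $t\leq\tau$;
\item[(c)] if $\ell_\nu=\ell_0+\cdots+\ell_m$, where $\ell_j$ is nonnegative on $Q_r$ and vanishes on the multiples of $p_j$, then with probability at least $1-\eps$ we have $\min_{0\leq j\leq m}p_j(\tau,\X_\tau)\leq\eps$.
\end{enumerate}
\end{theorem}

When $\lambda=0$, statement (a) also applies to $-J$, so the approximation is two-sided. The strategy will be given by a feedback $\bar u(t,x)$ and a stopping rate $\kappa(t,x)$.

\begin{corollary}\label{control}
Suppose that some strategy satisfies $J_i\leq-\eta$ for $i=1,\ldots,N$, where $0<\eta\leq1$ (take $\eta=1$ if $N=0$). If $0<\eps\leq1/2$ and $r\geq((2+\beta)/(\eps\eta))^C$, then
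\[
v_r\leq v^*\leq v_r+\eps,
\]
whatever the values of $n$ and $N$.
\end{corollary}

The proofs rest on five lemmas. We first fix the parameters. Let
\[
A:=\lceil 8+\beta+\log(m+1)+2/\eps\rceil,\qquad s:=A^{-C_0},\qquad R:=s^{-3}.
\]
The integer $C_0\geq4$ is taken large in terms of $d$, and the constants $C$ in the lemmas do not depend on it. We call a quantity {\it moderate} if it is at most $\exp(C/s^2)$ in absolute value, and {\it negligible} if it is at most $C\exp(-R/C)$. The product of a moderate and a negligible quantity is negligible. We write $a\approx b$ if $a-b$ is negligible.

All the polynomial identities below have degree at most $s^{-C}$. We assume that $r$ is at least this large, which is \eqref{degree}. The letter $\ell$ denotes any of $\ell_\mu$, $\ell_\nu$, $\ell_j$. These functionals are nonnegative on squares, so they satisfy the Cauchy-Schwarz inequality.

\subsection{Domination by Brownian motion}

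Define a Hilbert norm on functions of $(t,w)$ by
\[
\|F\|_+^2:=|F(0,0)|^2+\|F\|^2+\|\nabla F\|^2+\|\cL F\|^2 .
\]

\begin{lemma}\label{dom}
If $e$ is a polynomial in $(t,w)$ and $2\deg e<r$, then $\ell_\mu(e^2)\leq\|e\|^2$ and $\ell(e^2)\leq\|e\|_+^2$. Also $\ell(1)\leq1$.
\end{lemma}

{\bf Proof:}
Put $GF:=\int_0^{1-t}P_\sigma F\,d\sigma$, so that $\cL GF=-F$. Parseval's identity for Hermite expansions gives
\[
P_\sigma(e^2)=\sum_i\frac{\sigma^i}{i!}|\nabla^iP_\sigma e|^2 .
\]
Substituting $\sigma=a(1-t)$ and integrating over $a\in[0,1]$ shows that $G(e^2)\in Q_{2\deg e+1}$. By \eqref{kolmo},
\[
\ell_\mu(e^2)=G(e^2)(0,0)-\ell_\nu(G(e^2))\leq\|e\|^2 .
\]
Next, $\ell_j(e^2)\leq\ell_\nu(e^2)=e(0,0)^2+\ell_\mu(2e\cL e+|\nabla e|^2)\leq\|e\|_+^2$. Finally $\ell_\mu(1)\leq1=\ell_\nu(1)$.
$\Box$

We recall some facts on Hermite expansions, see \cite{j97}. Define tensors $H_i(t,w)$ by $\exp(a\cdot w-t|a|^2/2)=\sum_i\langle a^{\otimes i},H_i\rangle/i!$. They are polynomial and $\cL H_i=0$. A smooth $F$ whose derivatives grow polynomially has the expansion
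\begin{equation}\label{hermite}
F=\sum_i\frac{\langle c_i(t),H_i\rangle}{i!},\quad c_i(t)=E[\nabla^iF(t,\W_t)],\quad E|F(t,\W_t)|^2=\sum_i\frac{t^i|c_i(t)|^2}{i!}.
\end{equation}
The $i$-th coefficient of $\nabla F$ is $c_{i+1}$, and that of $\cL F$ is $c_i'$. For $q\geq2$, hypercontractivity gives
\begin{equation}\label{hyper}
\|\langle c,H_i(t,\W_t)\rangle\|_{L^q}\leq(qt)^{i/2}\sqrt{i!}\,|c| .
\end{equation}
These facts hold for vector-valued functions as well.

\begin{lemma}\label{poly}
Let $f$ be a scalar or vector polynomial of degree at most $d$, and let $\Gamma_f:=\sum_{i,j\geq0}|\nabla^i\cL^jf|^2$. Let $0\leq T\leq2$ and $q\geq2$.
\begin{enumerate}
\item[(i)] $\|\Gamma_f(T,\W_T)^{1/2}\|_{L^q}\leq Cq^{d/2}\|f\|$.
\item[(ii)] The random variable $\|f(\cdot+T,\cdot+\W_T)-f\|$ has $L^q$ norm at most $Cq^{d/2}\sqrt T\|f\|$.
\item[(iii)] $|f(t,w+y)|^2\preceq(2+\beta)^C\,\Gamma_f(t,w)$.
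\item[(iv)] For integers $1\leq k\leq4A$, both $\ell(|f(t,w+y)|^{2k})$ and $\ell(|f(t,w)|^{2k})$ are at most $(A^C\|f\|)^{2k}$.
\end{enumerate}
\end{lemma}

{\bf Proof:}
We have $\|f\|^2=\sum_i\int_0^1t^i|c_i|^2dt/i!$ and $\Gamma_f(0,0)=\sum_{i,j}|c_i^{(j)}(0)|^2$. Each entry of $c_i$ is a univariate polynomial of degree at most $d$. Comparing entry by entry, these two quantities are within a factor $C$ of each other. Now apply \eqref{hyper} to
\[
f=\sum_{i,j}\frac{t^j}{i!\,j!}\langle\nabla^i\cL^jf(0,0),H_i\rangle
\]
and to the same formula for the derivatives of $f$. This proves (i). It also proves (ii), since every nonconstant term carries a factor $\sqrt T$.

Taylor's formula and Lagrange's identity give $|f(t,w+y)|^2\preceq\Gamma_f\sum_{i\leq d}|y|^{2i}$, and $|y|^{2i}\preceq\beta^{2i}$. This proves (iii).

If $a\preceq b$ and both are SOS, then $a^k\preceq b^k$, by factoring $b^k-a^k$. So for (iv) it suffices to bound $\ell(\Gamma_f^k)$, which is at most $\|\Gamma_f^k\|_+$ by Lemma \ref{dom}. Since $|\nabla\Gamma_f|+|\cL\Gamma_f|\leq C\Gamma_f$, the bound follows from (i).
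$\Box$

By (i) and (iii), whenever the drift of $\X$ is bounded by $\beta$ we have
\begin{equation}\label{true}
\|\Gamma_f(t,\X_t)^{1/2}\|_{L^q}\leq(2+\beta)^Cq^{d/2}\|f\|,\qquad t\leq2 .
\end{equation}

\subsection{Polynomial approximation}

Put $[F]_M:=\max_{i+2j=M}|\nabla^i\cL^jF|$, and call $M$ the order of these derivatives. Let us iterate the rules
\[
\cL(FF')=F\cL F'+F'\cL F+\nabla F\cdot\nabla F',\qquad \cL\,\Phi(F)=\Phi'(F)\cL F+\tfrac12\Phi''(F)|\nabla F|^2 .
\]
A derivative of order $M$ of $FF'$, resp.\ $\Phi(F)$, is then a sum of at most $2^M$, resp.\ $M!$, terms. Each term is a product of derivatives whose orders add up to $M$. In the second case it is multiplied by $\Phi^{(k)}(F)$, where $k$ is the number of factors. Indices are contracted only between different factors, so by Cauchy-Schwarz the norm of a term is at most the product of the norms of its factors. Thus the product and chain rules introduce no dependence on $n$.

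Consider a smooth scalar or vector function $F(t,w)$ with polynomially growing derivatives. It may depend on random parameters independent of $\W$, and $L^q$ norms then include the expectation over these parameters. We call $F$ {\it tame} if
\[
\sup_{0\leq t\leq1}\|[F]_M(t,\W_t)\|_{L^8}\leq\big((M+1)/s\big)^{C(M+1)}\quad\text{for all }M\geq0 .
\]
Let $\|F\|_*:=\sup_{0\leq t\leq1}\|(|F|+|\nabla F|+|\cL F|)(t,\W_t)\|_{L^6}$.

\begin{lemma}\label{jackson}
If $F$ is tame, there is a random polynomial $F^\sharp$ in $(t,w)$ of degree at most $s^{-C}$ such that $\|F-F^\sharp\|_*\leq e^{-R}$.
\end{lemma}

{\bf Proof:}
By Fatou's lemma it suffices to consider $t>0$. Let $\cN$ multiply the $i$-th term of \eqref{hermite} by $i$. The theorem of Weissler and Epperson \cite{w79,e89} states that, for $1<q<\infty$ and complex $|z|<1$, the operator $z^{\cN}$ is a contraction of Gaussian $L^q$ in every dimension when
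\[
\Big|\arg\frac{1-z}{1+z}\Big|\leq\arccos|1-2/q| .
\]
Gaussian randomization extends this to vector-valued functions. For $q=6$ the right-hand side exceeds $\pi/4$.

Define $z(\zeta)$ on the unit disc by $\frac{1-z}{1+z}=\big(\frac{1-\zeta}{1+\zeta}\big)^{1/2}$. Then $z(0)=0$ and $z(1/\cosh a)=e^{-a}$ for $a>0$. Expand $z(\zeta)^i=\sum_jb_j(i)\zeta^j$, so that $b_j(i)=0$ for $j<i$. Let $\cN'$ be $\cN$ or $\cN+1$. By Cauchy's formula, each $b_j(\cN')$ is a contraction of $L^6$.

Given $0<\eta\leq1$ and an integer $k\geq R$, put
\[
\alpha(i):=\sum_{l=1}^R(-1)^{l+1}\binom Rl\sum_{j\leq k}\frac{b_j(i)}{\cosh^j(l\eta)} .
\]
This vanishes for $i>k$. Without the restriction $j\leq k$ the sum would equal $1-(1-e^{-\eta i})^R$. As $\cosh\eta\geq e^{\eta^2/4}$, we get for any $F'$
\begin{equation}\label{twoterms}
\|F'-\alpha(\cN')F'\|_{L^6}\leq\|(1-e^{-\eta\cN'})^RF'\|_{L^6}+2^{R+2}\eta^{-2}e^{-k\eta^2/4}\|F'\|_{L^6}.
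\end{equation}
Let $F'$ be one of $F$, $\nabla F$, $\cL F$. By \eqref{hermite} and tameness, the $L^2$ norm of $(1-e^{-\eta\cN'})^RF'$ is at most
\[
\eta^R\|(\cN+1)^RF'\|_{L^2}\leq\eta^R(2R+1)^R\big(\|F'\|_{L^2}+\|\nabla^{2R}F'\|_{L^2}\big)\leq(\eta s^{-C})^R .
\]
Its $L^8$ norm is at most $2^Rs^{-C}$. We interpolate using $\|\cdot\|_{L^6}\leq\|\cdot\|_{L^2}^{1/9}\|\cdot\|_{L^8}^{8/9}$. Choosing first $1/\eta$ and then $k$ as suitable powers of $1/s$, we make \eqref{twoterms} at most $e^{-2R}$. The function $F_1:=\alpha(\cN)F$ satisfies $\cL F_1=\alpha(\cN)\cL F$ and $\nabla F_1=\alpha(\cN+1)\nabla F$. Hence $\|F-F_1\|_*\leq3e^{-2R}$.

It remains to make the coefficients $\alpha(i)c_i(t)$, $i\leq k$, polynomial in $t$. As functions with values in $L^6$ of the random parameters, they have $(k+1)$-th derivatives bounded by $(k/s)^{Ck}$. Jackson's theorem approximates a function on $[0,1]$ by a polynomial of degree $K\geq2k$, with error at most $(C/K)^k$ times the supremum of its $k$-th derivative. Its proof by convolution applies to Banach space values. Apply it to the derivative of each coefficient and integrate. By \eqref{hyper}, this changes $F_1$ by at most $(C/K)^k(k/s)^{Ck}$ in the norm $\|\cdot\|_*$. This is below $e^{-2R}$ when $K$ is a suitable power of $k/s$.
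$\Box$

If $F$ is already a polynomial of degree at most $d$, we take $F^\sharp=F$. Let $\Pi$ be the $\|\cdot\|_+$-orthogonal projection onto the polynomials of degree at most three times the bound in Lemma \ref{jackson}, for the tameness constants met below. H\"older's inequality gives $(E\|F_1F_2F_3\|_+^2)^{1/2}\leq C\prod_i\|F_i\|_*$. So for tame $F_i$ the difference $\Pi(F_1F_2F_3)-F_1^\sharp F_2^\sharp F_3^\sharp$ is negligible in mean square for $\|\cdot\|_+$. By Lemma \ref{dom} and Cauchy-Schwarz,
\begin{equation}\label{transfer}
E\,\ell\big(\Pi(F_1F_2F_3)\cdot q\big)\approx E\,\ell\big(F_1^\sharp F_2^\sharp F_3^\sharp\cdot q\big)
\end{equation}
for every random polynomial $q$ with $E\,\ell(|q|^2)$ moderate. This is how squares of smooth functions enter the relaxation.

\subsection{From pseudo-moments to measures}

We now add a little Gaussian noise to the state. Let $Z,Z'$ be standard Gaussian vectors, and let $\theta$ have density $\varphi$ proportional to $\exp\big(-s^2/((\theta-s)(2s-\theta))\big)$ on $(s,2s)$. These are independent of each other and of $\W$. For a Borel function $F$ on $[0,\infty)\times\R^n$ put
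\[
SF(t,w):=E[F(t+\theta,w+\sqrt\theta Z')],\qquad F^Z(t,w):=F(t+s,w+\sqrt sZ).
\]

Write $F\prec a$ at a given point if $[F]_M\leq a\,((M+1)/s)^{C(M+1)}$ there for all $M$. By the product rule, $F\prec a$ and $F'\prec a'$ imply $FF'\prec aa'$. By the chain rule, $0<F\prec F$ implies $F^\alpha\prec F^\alpha$ for $\alpha=-1,\pm\frac12$. We claim that
\begin{equation}\label{smooth}
SF\prec S|F|+e^{-R}\sup|F|,\qquad SF\prec(S|F|^2)^{1/2}.
\end{equation}
Indeed, integration by parts gives
\[
\nabla^i\cL^jSF=(-1)^jE\Big[F(t+\theta,w+\sqrt\theta Z')\otimes\frac{\varphi^{(j)}(\theta)}{\varphi(\theta)}\,\theta^{-i/2}H_i(1,Z')\Big].
\]
With $a=s^2/((\theta-s)(2s-\theta))$, Cauchy's estimate gives $|\varphi^{(j)}/\varphi|\leq Cj!\,(4a^2/s)^j$, and $\|a\|_{L^q}\leq Cq$. Pair the displayed formula with a unit tensor. By \eqref{hyper}, the weight multiplying $F$ has $L^R$ norm at most $((M+1)/s)^{C(M+1)}$, where $M=i+2j$. The second claim follows from Cauchy-Schwarz. The first follows from H\"older's inequality and $b^{1-1/R}c^{1/R}\leq 3(b+e^{-R}c)$.

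The noise $Z$ lets us move $y$ out of the argument of a test function. With $\xi:=y\cdot Z/\sqrt s-|y|^2/(2s)$, the Cameron-Martin formula reads $P_sF(t,w+y)=E[F^Z(t,w)e^\xi]$. We replace $e^\xi$ by the square of the polynomial
\[
\Psi:=\sum_{j\leq R}(\xi/2)^j/j! .
\]
If a polynomial $\Phi(y,Z)$ is invariant under simultaneous orthogonal transformations, then $E\Phi$ is a polynomial in $|y|^2$. A polynomial nonnegative on $[0,A^2]$ has the form $\sigma_0(a)+a(A^2-a)\sigma_1(a)$ with SOS $\sigma_i$ of no larger degree, up to rounding (Markov-Luk\'acs). Therefore
\[
E\,\ell(\Phi)\leq\max_{|y|\leq A}|E\Phi| .
\]
For $|y|\leq A$ the quantity $E[e^{C|\xi|}]$ is moderate, and $\sum_{j\geq R}|\xi/2|^j/j!\leq2^{-R}e^{|\xi|}$. Consequently
\begin{equation}\label{psi}
E\,\ell(\Psi^8)\text{ is moderate},\qquad E\,\ell\big((\Psi\,(\xi/2)^R/R!)^4\big)\approx0 .
\end{equation}
Likewise, let $\mathcal E$ be the Hermite expansion of $e^\xi$ in $Z$, truncated at degree $R$. It is polynomial in $(y,Z)$, and $E(e^\xi-\mathcal E)^2=\sum_{j>R}(|y|^2/s)^j/j!$. So $E\,\ell((\Psi^2-\mathcal E)^2)\approx0$. It follows that
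\begin{equation}\label{cm}
E\,\ell(q\Psi^2)\approx E\,\ell(q\mathcal E)=E\,\ell\big(q|_{Z\to Z+y/\sqrt s}\big)
\end{equation}
for every random polynomial $q$ which is polynomial of degree at most $R$ in $Z$ and has $E\,\ell(q^2)$ moderate.

For $q=1$, and also for $q=u$ and $q=|u|^2$ when $\ell=\ell_\mu$, define
\[
\hat\ell(F;q):=E\,\ell\big(\Pi((SF)^Z)\cdot q\,\Psi^2\big),\qquad\hat\ell(F):=\hat\ell(F;1).
\]
Here $F$ is vector-valued if $q=u$. Let $\gamma$ be the measure $F\mapsto E\int_0^{1+3s}F(t,\W_t)dt$.

\begin{lemma}\label{measures}
\begin{enumerate}
\item[(i)] Each $\hat\ell(\cdot\,;q)$ is a signed or vector measure whose density has moderate norm in $L^2(\gamma)$. The negative part of $\hat\ell$ has negligible mass.
\item[(ii)] Let $\mu$ be the positive part of $\hat\ell_\mu$. There is a Borel field $u_0$ with $|u_0|\leq\beta$ such that $\hat\ell_\mu(\cdot\,;u)-u_0\mu$ has negligible total variation. Moreover $\mu(|u_0|^2)\leq\ell_\mu(|u|^2)$ up to a negligible error.
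\item[(iii)] If $V$ is smooth with bounded derivatives and $|V|\leq1$, then
\[
\hat\ell_\nu(V)\approx E[V(s+\theta,\W_{s+\theta})]+\hat\ell_\mu(\cL V)+\hat\ell_\mu(\nabla V;u).
\]
\item[(iv)] For polynomials $f$, $h$ of degree at most $d$ and norm at most $1$,
\[
|\hat\ell_\mu(f)-\ell_\mu(f)|+|\hat\ell_\mu(h;u)-\ell_\mu(h\cdot u)|\leq A^C\sqrt s .
\]
\end{enumerate}
\end{lemma}

{\bf Proof:}
(i) The second bound in \eqref{smooth} and $\varphi\leq C/s$ give $E\|(SF)^Z\|_+^2\leq s^{-C}\gamma(|F|^2)$. Lemma \ref{dom}, \eqref{psi} and the Riesz representation theorem yield the densities.

Let $0\leq f\leq1$ be Borel and put $F_0:=Sf+e^{-R}$. By \eqref{smooth} we have $F_0\prec F_0$, so $(\sqrt{F_0})^Z$ is tame. By \eqref{transfer}, $\hat\ell(f)$ differs negligibly from the expected value of $\ell$ on a square. Taking for $f$ the indicator of the set where the density is negative proves (i).

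(ii) Let $\rho_0,\rho_1,\rho_2$ be the densities of $\hat\ell_\mu(\cdot\,;q)$ for $q=1,u,|u|^2$. We claim that there is a negligible $\eta>0$ such that, for all Borel $0\leq f\leq1$ and $|h|\leq A$,
\begin{equation}\label{quad}
\int f(\beta^2\rho_0-\rho_2)\,d\gamma\geq-\eta,\qquad\int f(\rho_2-2h\cdot\rho_1+|h|^2\rho_0)\,d\gamma\geq-\eta .
\end{equation}
The first inequality is proved as in (i), with the multiplier $\beta^2-|u|^2$. For the second, put $F_1:=S(fh)$, $F_2:=S(f|h|^2)+e^{-R}$ and $D:=F_2-|F_1|^2/F_0$. Then $D>0$ and
\begin{equation}\label{square}
F_0|u|^2-2F_1\cdot u+F_2=\big|\sqrt{F_0}\,u-F_1/\sqrt{F_0}\big|^2+(\sqrt D)^2 .
\end{equation}
We have $F_1\prec F_0$, so $F_1/\sqrt{F_0}\prec1$. To bound $D$, fix a point, let $a$ be the value of $F_1/F_0$ there, and note that $|a|\leq A$. Put
\[
F_1':=S(f(h-a))-e^{-R}a,\qquad F_2':=S(f|h-a|^2)+e^{-R}(1+|a|^2).
\]
Then $D=F_2'-|F_1'|^2/F_0$ everywhere, and $D=F_2'$ at the chosen point. By \eqref{smooth} and Cauchy-Schwarz, $F_2'\prec F_2'$ and $F_1'\prec\sqrt{F_0F_2'}$. Hence $D\prec D$ at that point, and so $\sqrt D\prec1$ everywhere. The three functions on the right of \eqref{square} are thus tame after the shift by $Z$. Replacing them by their approximants and using \eqref{transfer} proves \eqref{quad}.

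Let $\beta':=\beta+\sqrt\eta$. Add the two inequalities \eqref{quad}, with $f$ the indicator of $\{|\rho_1|>\beta'\rho_0^+\}$ and $h=\beta'\rho_1/|\rho_1|$ on that set. We obtain
\[
\int(|\rho_1|-\beta'\rho_0^+)^+d\gamma\leq\eta/\beta'\leq\sqrt\eta .
\]
Let $u_0$ be the projection of $\rho_1/\rho_0$ on the ball of radius $\beta$ where $\rho_0>0$, and zero elsewhere. Then $|\rho_1-\rho_0^+u_0|=(|\rho_1|-\beta\rho_0^+)^+$ has negligible integral. Finally, \eqref{quad} with $f=1$ and $h=u_0$ bounds $\mu(|u_0|^2)$ by $\int\rho_2\,d\gamma$ up to a negligible error, and $\int\rho_2\,d\gamma\approx\ell_\mu(|u|^2)$ by \eqref{cm}.

(iii) Put $F:=(SV)^Z$ and $e:=\Pi F$. Since $\Psi=1$ at $y=0$, equation \eqref{kolmo} applied to $e\Psi^2$ gives
\[
\hat\ell_\nu(V)=E[e(0,0)]+E\,\ell_\mu(\Psi^2\cL e)+E\,\ell_\mu(e\,u\cdot\nabla_y\Psi^2).
\]
Both $F$ and $\cL F=(S\cL V)^Z$ are tame. By Lemma \ref{jackson}, $E\|F-e\|_+^2$ and $E\|\cL e-\Pi\cL F\|^2$ are negligible. With the first bound of Lemma \ref{dom}, this identifies the first two terms. For the third, Gaussian integration by parts in $Z$ gives
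\[
\hat\ell_\mu(\nabla V;u)=s^{-1/2}E\,\ell_\mu\big(e\,u\cdot(Z-\nabla_Z)\Psi^2\big).
\]
A direct computation shows that
\[
s^{-1/2}u\cdot(Z-\nabla_Z)\Psi^2-u\cdot\nabla_y\Psi^2=s^{-1/2}(u\cdot Z)\,\Psi\,(\xi/2)^R/R! .
\]
The contribution of this difference is negligible by Cauchy-Schwarz, \eqref{psi} and $E\,\ell_\mu((u\cdot Z)^4)\leq3\beta^4$.

(iv) The function $(Sf)^Z$ is polynomial, so \eqref{cm} gives
\[
\hat\ell_\mu(f)\approx E\,\ell_\mu\big(f(t+s+\theta,x+\W_{s+\theta})\big).
\]
Now use Lemma \ref{poly}(ii) and (iv). The same argument applies to $h\cdot u$, since $(h\cdot u)^2\preceq\beta^2|h|^2$.
$\Box$

\subsection{Support constraints}

\begin{lemma}\label{support}
Let $p(t,x)$ have degree at most $d$ and norm at most $1$. Suppose that $\ell(pe^2)\geq0$ whenever $\deg(pe^2)\leq r$. Then the positive part $\hat\ell^+$ satisfies
\[
\hat\ell^+\big(P_\sigma I_{\{p\leq-1/A\}}\big)\leq\frac{Cs}{m+1},\qquad0\leq\sigma\leq\sqrt s,
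\]
where $I$ denotes an indicator function.
\end{lemma}

{\bf Proof:}
Choose $\psi_1,\psi_2$ with $\psi_1^2+\psi_2^2=1$, such that $\psi_1=1$ on $(-\infty,-3]$, $\psi_1=0$ on $[-2,\infty)$, and their $k$-th derivatives are bounded by $(Ck)^{Ck}$. The sine and cosine of a Gevrey step function will do. Let $\psi_3(a):=\psi_1(a)\sqrt{-a-1}$, extended by zero. Put
\[
a:=3A\,p(t+s+\theta+\sigma,\,w+\sqrt sZ+\sqrt{\theta+\sigma}Z'),\qquad D:=3A\,p(t,x)-a .
\]
By the chain rule and Lemma \ref{poly}(i), $a$ and the functions $F_i:=\psi_i(a)$ are tame. The univariate polynomial $\Sigma(D):=D^{2A}-1-2A(D-1)$ is nonnegative, hence SOS. We have the identity
\[
D^{2A}-F_1^2=F_2^2D^{2A}+F_1^2\,\Sigma(D)+6A^2F_1^2\,p(t,x)+2AF_3^2 .
\]
Replace each $F_i$ by $F_i^\sharp$. The two sides then differ by
\[
\big(1-(F_1^\sharp)^2-(F_2^\sharp)^2\big)D^{2A}-2A\big((a+1)(F_1^\sharp)^2+(F_3^\sharp)^2\big).
\]
Multiply by $\Psi^2$ and apply $E\,\ell$. The right-hand side of the identity becomes nonnegative. The difference becomes negligible by \eqref{transfer}, because $E\,\ell(D^{8A})\leq A^{CA}$ is moderate by Lemma \ref{poly}. Up to negligible errors, \eqref{transfer} and \eqref{cm} therefore give
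\[
\hat\ell\big(P_\sigma[\psi_1(3Ap)^2]\big)=E\,\ell(\Pi(F_1^2)\Psi^2)\leq E\,\ell(D^{2A}\Psi^2)\approx E\,\ell(\tilde D^{2A}).
\]
Here $\tilde D:=3A\,(p(t,x)-p(t+T,x+\W_T))$ and $T:=s+\theta+\sigma\leq2\sqrt s$. By Lemma \ref{poly}(ii) and (iv), the last expectation is at most $(A^Cs^{1/4})^{2A}$. For $C_0$ large this is at most $s^{A/4}\leq se^{-A}\leq s/(m+1)$. We conclude with Lemma \ref{measures}(i).
$\Box$

\subsection{Construction of the strategy}

{\bf Proof of Theorem \ref{round}:}
Let $\mu$ and $\nu$ be the positive parts of $\hat\ell_\mu$ and $\hat\ell_\nu$. Write $G_\Lambda:=\int_0^\infty e^{-\Lambda\sigma}P_\sigma\,d\sigma$ for the resolvent. We add a short period of free motion at each end of the trajectory, by setting
\[
\mu_0(F):=E\int_0^{s+\theta}F(t,\W_t)dt,\qquad\mu_1(F):=\nu(G_{1/s}F),\qquad\bar\mu:=\mu_0+\mu+\mu_1 .
\]
Since $\nu(1)\approx1$ by \eqref{cm}, the measure $\mu_0+\mu_1$ has mass at most $5s$. Define
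\[
\pi:=\frac{d\mu}{d\bar\mu}\in[0,1],\qquad\bar u:=\pi u_0,\qquad\kappa:=\frac1s\,\frac{d\mu_1}{d\bar\mu}\in[0,1/s],
\]
with $\pi=0$ for $t>1+3s$. For $V$ smooth with bounded derivatives,
\[
E[V(s+\theta,\W_{s+\theta})]=V(0,0)+\mu_0(\cL V),\qquad\nu(V)=\mu_1(V/s-\cL V).
\]
If moreover $|V|,|\nabla V|,|\cL V|\leq1$, then Lemma \ref{measures} gives
\begin{equation}\label{almost}
V(0,0)+\bar\mu(\cL V+\bar u\cdot\nabla V-\kappa V)\approx0 .
\end{equation}

By Girsanov's theorem the equation $d\X=\bar u(t,\X)dt+d\W$, $\X_0=0$, has a weak solution. Let $\zeta$ be the time at which $\int_0^t\kappa(\sigma,\X_\sigma)d\sigma$ reaches an independent standard exponential variable. Our strategy is $\U_t:=\bar u(t,\X_t)$ and $\tau:=\min(\zeta,1)$. Let $\mu_\zeta$ and $\mu_\tau$ be the occupation measures of $(t,\X_t)$ up to $\zeta$ and $\tau$.

We first show that $\mu_\zeta$ is close to $\bar\mu$. Let $\Lambda:=64/s$, let $F$ be smooth and compactly supported with $|F|\leq1$, and take $V:=e^{-\Lambda t}G_\Lambda F$. Then $\cL V=-e^{-\Lambda t}F$. Since $|\nabla P_\sigma F|\leq\sigma^{-1/2}$ and $\beta^2\leq1/s$,
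\[
|\bar u\cdot\nabla V-\kappa V|\leq\Big(\frac{2\beta}{\sqrt\Lambda}+\frac1{s\Lambda}\Big)e^{-\Lambda t}\leq\tfrac12e^{-\Lambda t}.
\]
By It\^o's formula, \eqref{almost} holds exactly with $\mu_\zeta$ in place of $\bar\mu$. Subtract the two relations and take the supremum over $F$. The finite number $\int e^{-\Lambda t}d|\bar\mu-\mu_\zeta|$ is then at most half of itself plus a negligible term. As $e^{2\Lambda}$ is moderate,
\begin{equation}\label{tv}
|\bar\mu-\mu_\zeta|([0,2]\times\R^n)\approx0 .
\end{equation}
The measure $\mu_\zeta$ gives mass at most $3s$ to $\{1\leq t\leq1+3s\}$, so
\begin{equation}\label{pi}
\int|\pi-I_{\{t\leq1\}}|\,d\mu_\zeta\leq Cs .
\end{equation}

(a) By \eqref{tv}, the measures $\hat\ell_\mu-\pi\mu_\zeta$ and $\hat\ell_\mu(\cdot\,;u)-\bar u\mu_\zeta$ have negligible total variation. By Lemma \ref{measures}(i) and \eqref{true}, $f^2$ and $|h|^2$ have moderate integrals against their variations. Cauchy-Schwarz gives $\hat\ell_\mu(f)\approx\mu_\zeta(\pi f)$ and $\hat\ell_\mu(h;u)\approx\mu_\zeta(h\cdot\bar u)$. Together with \eqref{pi}, \eqref{true} and Lemma \ref{measures}(iv), this yields
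\[
|\mu_\tau(f+h\cdot\bar u)-\ell_\mu(f+h\cdot u)|\leq A^C\sqrt s .
\]
The terminal cost reduces to this case, with $f=\cL g$ and $h=\nabla g$, by Dynkin's formula and \eqref{kolmo}. Up to negligible errors we also have
\[
\mu_\tau(|\bar u|^2)\leq\bar\mu(\pi^2|u_0|^2)\leq\mu(|u_0|^2)\leq\ell_\mu(|u|^2).
\]
So (a) holds with error $A^C\sqrt s$.

(b) Let $T$ be the time spent before $\tau$ in the set $\{\min_jp_j\leq-1/A\}$. Lemma \ref{support} with $\sigma=0$, \eqref{tv} and \eqref{pi} give $E[T]\leq Cs$.

By It\^o's formula, \eqref{true} and the Burkholder-Davis-Gundy inequality, the increments of $p_j(t,\X_t)$ have $L^A$ norm at most $A^C|t-t'|^{1/2}$. The same holds for their maximum over $j$, since $(m+1)^{1/A}\leq 3$. As $A\geq8$, Kolmogorov's criterion shows that these processes have a common $\frac14$-H\"older constant $L$ on $[0,1]$ with $E[L]\leq A^C$.

If some $p_j$ reaches $-2/A$ by time $\tau$, then $T\geq(AL)^{-4}$, because $p_j(0,0)\geq0$. This event thus has probability at most
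\[
P(L>s^{-1/8})+P(T\geq A^{-4}s^{1/2})\leq A^Cs^{1/8}.
\]
Recall that $2/A\leq\eps$.

(c) If $\tau=1$ then $p_0=0$. On $\{t<1\}$ the law of $(\zeta,\X_\zeta)$ is $\kappa\mu_\zeta$, which by \eqref{tv} differs negligibly from $\mu_1/s$. Let $B:=\{\min_jp_j\geq1/A\}$. Since $\nu\leq\sum_j\hat\ell_j^+$, Lemma \ref{support} applied to $\ell_j$ and $-p_j$ gives
\[
\frac{\mu_1(B)}s=\int_0^\infty\frac{e^{-\sigma/s}}s\,\nu(P_\sigma I_B)\,d\sigma\leq Cs+2e^{-1/\sqrt s}.
\]

All three errors are at most $A^Cs^{1/8}$, which is below $1/A\leq\eps$ for $C_0$ large.
$\Box$

{\bf Proof of Corollary \ref{control}:}
Apply Theorem \ref{round}(a), with accuracy $\eps'$ and $m=0$, to any feasible point of the relaxation. We obtain a strategy with $J_0\leq\ell(J_0)+\eps'$ and $J_i\leq\eps'$ for $i\geq1$. Use instead the strictly feasible strategy with probability $\eps'/(\eps'+\eta)$. The mixture is feasible. By \eqref{true}, $|J_0|\leq(2+\beta)^C$ for all strategies, so $v^*\leq\ell(J_0)+(2+\beta)^C\eps'/\eta$. Take $\eps'=\eps\eta(2+\beta)^{-C}$.
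$\Box$

\section{Exit time problem}\label{sec:exit}

Let $p_1,\ldots,p_m$ be as in Theorem \ref{round}, with $p_j(0,0)>0$, and put $p:=\min_{j\geq1}p_j$. Consider the SDE
\[
d\X=b(t,\X)dt+d\W,\qquad\X_0=0,
\]
where $b$ is polynomial of degree at most $d$, $\|b\|\leq\beta$, and $|b|\leq\beta$ on $\{p\geq0,\ 0\leq t\leq1\}$. To continue the process outside this set, we replace $b$ by its projection $\tilde b$ on the ball of radius $\beta$. We call $\X^*$ the resulting weak solution, which is unique in law. For any path, let $\tau_a$ be the first time at which $p\leq a$, or $1$ if this does not happen earlier. The quantity of interest is now
\[
v^*:=E[g(\tau_0,\X^*_{\tau_0})],\qquad\deg g\leq d,\quad\|g\|\leq1 .
\]
The choice $g=t^k$ gives the moments of the exit time, capped at the horizon.

Let $Q^\mu_r$ be the sum of $Q_r$, the SOS multiples of $p_1,\ldots,p_m$, and the multiples of the entries of $u-b(t,x)$. For $0\leq j\leq m$, let $Q^j_r$ be the sum of $Q_r$ and the multiples of $p_j$, with $u$ omitted. All terms have degree at most $r$. Define $v^{\min}_r$ and $v^{\max}_r$ as the infimum and supremum of $\ell_\nu(g)$ subject to \eqref{kolmo} and
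\[
\ell_\mu\geq0\text{ on }Q^\mu_r,\qquad\ell_\nu=\sum_{j=0}^m\ell_j,\qquad\ell_j\geq0\text{ on }Q^j_r .
\]
Then $v_r^{\min}\leq v^*\leq v_r^{\max}$. The boundary enters our estimate only through the mean time that $\X^*$ takes to cross a thin layer,
\[
\omega(\eps):=E[\tau_{-\eps}-\tau_\eps].
\]

\begin{theorem}\label{exit}
Under \eqref{degree}, we have $v_r^{\max}-v_r^{\min}\leq\eps+(2+\beta)^C\sqrt{\omega(\eps)}$.
\end{theorem}

{\bf Proof:}
Round a feasible point by Theorem \ref{round}, with degree $2d$ and accuracy $\eps'\leq\eps$. Since $\ell_\mu(|u-b|^2)=0$, part (a) gives
\[
E\int_0^\tau|\U-\tilde b|^2dt\leq E\int_0^\tau|\U-b|^2dt\leq(2+\beta)^C\eps' .
\]
Continue the rounded process $\X$ after $\tau$ with drift $\tilde b$. By Girsanov's theorem and Pinsker's inequality, the laws of $\X$ and $\X^*$ are within $(2+\beta)^C\sqrt{\eps'}$ in total variation.

By (b) and (c), $\tau_\eps-\eps'\leq\tau\leq\tau_{-\eps}$ with probability at least $1-2\eps'$. Also $\tau_\eps\leq\tau_0\leq\tau_{-\eps}$. Hence, along $\X$,
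\[
E|\tau-\tau_0|\leq\omega(\eps)+(2+\beta)^C\sqrt{\eps'} .
\]
By Dynkin's formula, Cauchy-Schwarz and \eqref{true}, replacing $\tau$ by $\tau_0$ changes the mean of $g$ by at most $(2+\beta)^C(E|\tau-\tau_0|)^{1/2}$. By It\^o's formula and \eqref{true}, the second moment of $g$ at $\tau_0$ is at most $(2+\beta)^C$ for both processes. So replacing $\X$ by $\X^*$ costs at most $(2+\beta)^C\eps'^{1/4}$. Altogether
\[
|\ell_\nu(g)-v^*|\leq(2+\beta)^C\big(\sqrt{\omega(\eps)}+\eps'^{1/4}\big),
\]
and we take for $\eps'$ a suitable power of $\eps/(2+\beta)$.
$\Box$

The term $\omega$ cannot be dropped. If $p$ is a positive multiple of $(1-x_1)^2$, then even the linear problem on measures allows the process to cross $\{p=0\}$. On the other hand, $a\mapsto E[\tau_a]$ is monotone with values in $[0,1]$. So for the domains $\{p>a\}$ we have $\omega(\eps)\leq2\sqrt\eps$, except for a set of levels $a$ of measure at most $\sqrt\eps$. In the following cases no level needs to be excluded.

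\begin{corollary}\label{convex}
Suppose that each $p_j$, $j\geq1$, is independent of $t$, satisfies $p_j(0)\geq\eta$ with $0<\eta\leq1$, and is either concave or the sum of a constant and a homogeneous polynomial. Then $v_r^{\max}-v_r^{\min}\leq\eps$ as soon as
\[
r\geq\left(\frac{2+\beta+\log(m+1)}{\eps\eta}\right)^C .
\]
\end{corollary}

{\bf Proof:}
Let $\delta\leq\eta/4$ and $a:=1-2\delta/\eta$. In both cases $p(x)>-\delta$ implies $p(ax)>\delta$. So the process $a\X^*_{t/a^2}$ stays in $\{p>\delta\}$ until time $a^2\tau_{-\delta}$. On $[0,a^2]$, its relative entropy with respect to $\X^*$ is
\[
\tfrac12E\int_0^1|\tilde b(t,\X_t^*)-a\tilde b(a^2t,a\X_t^*)|^2dt\leq(2+\beta)^C(1-a)^2 .
\]
Here we used \eqref{true} and $\|b-b(a^2\cdot,a\,\cdot)\|\leq C(1-a)\beta$. The latter holds because the dilation multiplies $\nabla^i\cL^jb(0,0)$ by $a^{i+2j}$. Pinsker's inequality gives
\[
E[\tau_\delta]\geq a^2E[\tau_{-\delta}]-(2+\beta)^C(1-a).
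\]
Thus $\omega(\delta)\leq(2+\beta)^C\delta/\eta$. Apply Theorem \ref{exit} with accuracy $\delta$, a suitable power of $\eps\eta/(2+\beta)$.
$\Box$

\section{Duality}\label{sec:dual}

Although $w$ is unbounded, the bounds above come with SOS certificates. The problem dual to the one defining $v_r^{\max}$ looks for a polynomial supersolution $v(t,w,y)$ of degree at most $r$:
\[
d_r^{\max}:=\inf\ v(0)\quad\mathrm{s.t.}\quad-\cA v\in Q_r^\mu,\quad v-g\in Q_r^j,\quad j=0,\ldots,m .
\]

\begin{lemma}\label{dual}
For $r\geq d$, we have $v^*\leq d_{2r+1}^{\max}\leq v_r^{\max}$.
\end{lemma}

{\bf Proof:}
For a tuple $\phi=(f,g_0,\ldots,g_m)$ of polynomials of degree at most $r$, let $D(\phi)$ be the infimum of $v(0)$ subject to $-\cA v-f\in Q^\mu_{2r+1}$ and $v-g_j\in Q^j_{2r+1}$. This function is sublinear. Dynkin's formula shows that $D>-\infty$, and gives the first inequality of the lemma.

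To see that $D<\infty$, it is enough to treat tuples with a single nonzero entry $\pm eq$, where $e$ is a monomial in $(t,w)$ and $q$ is a monomial of degree $k$ in $(y,u)$. At degree $2r+1$ we have $\pm eq\preceq e^2+\beta^{2k}$. With $G$ as in Lemma \ref{dom}, take $v=G(e^2+\beta^{2k})$ if this entry is $f$. Otherwise take
\[
v=e^2+\beta^{2k}+G\big(e^2+(\cL e)^2+|\nabla e|^2\big),
\]
for which $-\cA v=(e-\cL e)^2$.

By the Hahn-Banach theorem, there is a linear functional $(\ell_\mu,\ell_0,\ldots,\ell_m)\leq D$ which equals $D$ at $(0,g,\ldots,g)$. The choice $v=0$ shows that its components are nonnegative on $Q_r^\mu$ and $Q_r^j$. The tuples $\pm(-\cA v,v,\ldots,v)$ give \eqref{kolmo}. So this functional is feasible at degree $r$, with value $d^{\max}_{2r+1}$.
$\Box$

Changing the sign of $g$ gives subsolutions.

\section{Examples}\label{sec:examples}

In both examples $b=0$ and $\beta=0$, and Corollary \ref{convex} applies.

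\subsection{Scalar example}

Take $n=1$, $p=(1-x)/2$ and $g=t$. We show that $v_r^{\max}-v^*$ is not $O(r^{-K})$ for some absolute constant $K$. The degree must therefore grow like a power of $1/\eps$, at least along a sequence of accuracies.

Let $V(t,x)$ be the mean of $\tau_0$ for the process started at $(t,x)$. If the gap were $O(r^{-K})$, Lemma \ref{dual} would give polynomial supersolutions $V_r$ of degree at most $2r+1$ with $(V_r-V)(0,0)=O(r^{-K})$. Along the stopped process, $V_r-V$ is a nonnegative supermartingale. Its integral against the occupation measure is thus $O(r^{-K})$. By the reflection principle, this measure has density at least a positive multiple of $1-x$ on $[\frac12,1]\times[0,1]$.

By Markov's inequality for polynomials, the $C^2$ norm of a polynomial on this rectangle is at most a fixed power of its degree times its $L^1$ norm with weight $1-x$. For $K$ large, $V_{2^k}$ therefore converges to $V$ in $C^2$ of the closed rectangle. But $V(t,1)=t$ and $V(1,x)=1$ force $\cL V(1,1)=1$, whereas $\cL V=0$ inside. This is a contradiction.

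\subsection{Multivariate examples}

After rescaling, the quartic domain and the cost considered in \cite{hjv21} become $p=(1-n^{-1}\sum_ix_i^4)/6$ and $g=|x|^2/n$. Both have norm at most $1$. So the finite-horizon version of this problem is solved within $\eps$ at degree $\eps^{-C}$ in every dimension.

Next take the cube given by $p_j=1-x_j^2/\log n$, $j=1,\ldots,n$, with $n\geq3$ and $g=t$. Corollary \ref{convex} gives any fixed accuracy at degree $(\log n)^C$. We show that a degree of order $\log n$ is necessary. For $t>1/2$, the vector $\W_t$ lies outside the cube with probability tending to one, so $\limsup_nv^*\leq1/2$.

Now let the coordinates of a vector $\Xi$ be independent and distributed according to the $r$-point Gauss-Hermite quadrature. They lie in $[-2\sqrt r,2\sqrt r]$ and have Gaussian moments up to degree $2r-1$. If $4r\leq\log n$, the functionals
\[
\ell_\mu(f)=E\int_0^1f(t,\sqrt t\,\Xi)dt,\qquad\ell_\nu(f)=\ell_0(f)=E[f(1,\Xi)],
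\]
with $y=u=0$, are feasible. Hence $v_r^{\max}=1$.

\section{Conclusion}\label{sec:conclusion}

For diffusions with additive noise and bounded drift, the absence of a relaxation gap persists, up to $\eps$, at a finite degree which does not depend on the dimension. This covers optimal stopping, stochastic control with expectation constraints, and functionals of the exit time on a finite horizon.

The exponent $C$ produced by the proof is large, and we have not determined its optimal value. The bound $\beta$ is on the Euclidean norm of the drift, so for drifts of size $\sqrt n$ our degree is again polynomial in $n$. State-dependent diffusion matrices and the time-independent hierarchy of \cite{hjv21} are not covered. Finally, for $\beta>0$, Lemma \ref{dom} relies on keeping $\W$ as a separate variable. We do not know whether the same degree suffices for the relaxation written in $(t,x,u)$ alone.

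\end{document}
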